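# On the Worst-Case Convergence Rate of the Potential Reduction Method for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dreves, Facchinei, Kanzow, and Sagratella gave conditions under which their potential reduction method has bounded iterates whose accumulation points solve the game. We show that these conditions imply neither convergence of the iterates nor an algebraic rate with an exponent independent of the dimension. We consider exact Newton directions, arbitrary potential and Armijo parameters, and centering parameters in any compact subinterval of $(0,1)$. For each such choice and each even $m\ge12$, we construct a polynomial game with $m$ constraints that satisfies the conditions. From an open set of starting points the iterates do not converge, and for all small $\varepsilon$ at least $\varepsilon^{-(m/2-5)}$ iterations are needed to reach residual $\varepsilon$. The game has linear constraints with variable right-hand sides. For all $C^3$ games of this type that satisfy the conditions, we prove the upper bound $O(\varepsilon^{-8m})$ for the potential weight $\zeta=2m$. The worst-case exponent in this class is therefore of order $m$.

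**Key words.** generalized Nash equilibrium problem, interior-point method, potential reduction, rate of convergence, lower bound

**AMS subject classifications.** 90C51, 90C33, 91A10, 65K05

## 1. Introduction

A generalized Nash equilibrium problem (GNEP) consists of the coupled problems

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0,\qquad \nu=1,\dots,N. \tag{1.1}$$

Here $x^\nu$ belongs to player $\nu$, and $x^{-\nu}$ collects the rivals' variables. There are $n$ variables and $m$ constraints in total. The data are always assumed to be $C^2$ and convex in the player's own variables.

Dreves, Facchinei, Kanzow, and Sagratella [6] solve the KKT system of (1.1) by a version of the potential reduction method of Monteiro and Pang [10]. Under a nonsingularity condition, a coercivity condition, and a constraint qualification, they prove that the iterates are bounded and accumulate only at solutions. They do not claim convergence of the whole sequence, and they give no rate. We ask how far their result can be improved in these two respects.

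Our answer concerns linear constraints with variable right-hand sides,

$$g^\nu(x)=A_\nu x^\nu-f^\nu(x^{-\nu}), \tag{1.2}$$

a class studied for quasi-variational inequalities in [7]. For $C^3$ games of this type, the assumptions of [6] imply that the exact method reaches residual $\varepsilon$ in $O(\varepsilon^{-(6\zeta-4m)})$ iterations, where $\zeta>m$ is the weight in the potential (Theorem 3.1).

Our main result, Theorem 4.3, shows that an exponent growing linearly in $m$ is unavoidable when the centering parameters stay away from $0$ and $1$, and that the iterates need not converge. Every player in the example solves a linear program in one variable. One coefficient of the game depends on the parameters of the method. Neither the game nor the open set of starting points depends on $\varepsilon$.

The closest earlier work on rates is by Dreves [4], who obtains linear and superlinear convergence results for this method and a positive lower bound on the stepsizes. We have had access only to the abstract of [4] and do not compare hypotheses in detail. Our example shows that neither linear convergence nor such a stepsize bound follows from the assumptions of [6] alone. The hybrid method of [5] obtains a fast local rate by switching to a different iteration under an error bound.

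Several negative results for related methods are known.

- Wächter and Biegler [11] exhibit interior-point iterates that stall away from the solutions. In our example the residual does tend to zero.
- Allamigeon et al. [1] prove exponential iteration bounds for families of linear programs, rather than asymptotic rates on one instance.
- Cartis, Gould, and Toint [2] show that Newton's method for nonconvex minimization can need almost $\varepsilon^{-2}$ iterations.
- Gilbert, Gonzaga, and Karas [8] construct smooth convex programs whose central paths oscillate. Our data are polynomial and our central path converges. The oscillation is produced by the algorithm.

We use two familiar ideas. Curvature of a constraint can force short steps, as in the Maratos effect [9], and a triangular system can amplify a signal at every stage (compare the triangular matrices with exponential handicap in [3]). The ingredient that appears to be new is a feedback loop. Second-order errors tolerated by the line search keep two variables rotating, and the rotation regenerates these errors. The iterates therefore pass through the amplifier infinitely often.

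Section 2 recalls the method, section 3 proves the upper bound, and section 4 proves the lower bound. Section 5 discusses the scope of the results.

Norms are Euclidean, and $JH$ is the Jacobian of $H$. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For $\xi\in\mathbb R^2$ we put $\xi^\perp:=(-\xi_2,\xi_1)$.

## 2. The interior-point method

Let $F(x,\lambda):=(\nabla_{x^\nu}\theta_\nu(x)+\nabla_{x^\nu}g^\nu(x)\lambda^\nu)_{\nu=1}^N$ and $g:=(g^\nu)_{\nu=1}^N$. For $z=(x,\lambda,w)$ define

$$r:=g(x)+w,\qquad v:=(\lambda_iw_i)_{i=1}^m,\qquad h:=(r,v),\qquad H(z):=(F,h).$$

The KKT points of the game are the zeros of $H$ with $\lambda,w\ge0$. On $Z_I:=\{z:\lambda,w,r>0\}$ the method uses the potential

$$\psi(z):=p(H(z)),\qquad p(F,h):=\zeta\log(\|F\|^2+\|h\|^2)-\sum_{i=1}^{2m}\log h_i,\qquad \zeta>m.$$

Let $\mu$ be the mean and $h_{\min}$ the minimum of the components of $h$, and let $a:=(0_n,1_{2m})$. We study the exact version of [6, Algorithm 4.1], which is the version implemented there.

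**Algorithm 2.1.**

(S.0) Fix $z^0\in Z_I$, $\beta,\gamma\in(0,1)$, and $0\le\underline\sigma\le\bar\sigma<1$. Set $k:=0$.

(S.1) Pick any $\sigma_k\in[\underline\sigma,\bar\sigma]$ and solve $JH(z^k)d^k=-H(z^k)+\sigma_k\mu_ka$.

(S.2) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $z^k+td^k\in Z_I$ and $\psi(z^k+td^k)\le\psi(z^k)+\gamma t\nabla\psi(z^k)^Td^k$.

(S.3) Set $z^{k+1}:=z^k+t_kd^k$, increase $k$, and return to (S.1).

**Theorem 2.2** ([6, Theorems 4.3 and 4.10]). *Suppose that*

(a) *$JH$ is nonsingular on $Z_I$;*

(b) *$\|\max\{0,g(x)\}\|\to\infty$ as $\|x\|\to\infty$;*

(c) *for all $x$ and $\nu$, some $d^\nu$ satisfies $\nabla_{x^\nu}g_i^\nu(x)^Td^\nu<0$ for every $i$ with $g_i^\nu(x)\ge0$.*

*Then $\{z^k\}$ is bounded and its accumulation points are KKT points. In particular, $H(z^k)\to0$.*

We omit the index $k$ when discussing a single iteration. Differentiating $p$ and using $\|H\|^2\ge2m\mu^2$ gives $\nabla\psi^Td\le-2(\zeta-m)+\sigma(2\zeta-\mu\sum_i1/h_i)$. Since $\mu\sum_i1/h_i\ge2m$, we obtain

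$$\nabla\psi^Td\le-2(\zeta-m)(1-\bar\sigma)\qquad\text{and}\qquad\nabla\psi^Td\le2m-\sigma\mu/h_{\min}. \tag{2.1}$$

Both of our bounds need an estimate of the stepsize in terms of the linearization error

$$\Gamma(t):=H(z+td)-H(z)-tJH(z)d.$$

**Lemma 2.3.** *Suppose that $\|\Gamma(t)\|\le Bt^2$ for $0\le t\le\bar t$, where $\bar t\in(0,1]$, and put $\Lambda:=B/h_{\min}+\|H\|^2/h_{\min}^2$. Then the accepted stepsize is at least $c\min\{\bar t,1/\Lambda\}$, where $c$ depends only on $m,\zeta,\beta,\gamma,\bar\sigma$.*

*Proof.* We have $\Lambda\ge1$ and $\|JH\,d\|\le2\|H\|$. Let $t\le\min\{\bar t,c/\Lambda\}$ with $c$ small. Then $H+tJH\,d$ and $H(z+td)$ lie in the ball of radius $h_{\min}/2$ around $H$. The same holds for all smaller steps, so $\lambda$ and $w$ remain positive by continuity, and $z+td\in Z_I$.

On this ball, $\|\nabla p\|\le C/h_{\min}$ and $\|\nabla^2p\|\le C/h_{\min}^2$. Hence

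$$\psi(z+td)\le\psi(z)+t\nabla\psi^Td+C\Lambda t^2.$$

By (2.1), every such $t$ passes the Armijo test if $c$ is small enough. Backtracking loses at most a factor $\beta$. ∎

## 3. An upper bound

For constraints of the form (1.2), the potential controls the determinant of $JH$. This turns Theorem 2.2 into a quantitative statement.

**Theorem 3.1.** *Consider a game with $C^3$ data and constraints (1.2) that satisfies (a)–(c). For every run of Algorithm 2.1 there is a constant $C$ such that, for each $\varepsilon\in(0,1)$, some $k\le C\varepsilon^{-(6\zeta-4m)}$ satisfies $\|H(z^k)\|\le\varepsilon$.*

*Proof.* The first $n+m$ rows of $JH$ depend only on $x$, and the row belonging to $v_i$ is linear in $(\lambda_i,w_i)$. Thus

$$\det JH(z)=\sum_{I\subseteq\{1,\dots,m\}}c_I(x)\prod_{i\in I}\lambda_i\prod_{i\notin I}w_i$$

with continuous coefficients $c_I$. Multiplying any $(\lambda,w)>0$ by a large scalar gives a point of $Z_I$. By (a) and homogeneity, the determinant therefore has a fixed nonzero sign on $\{(\lambda,w)>0\}$ for each $x$. Letting each $(\lambda_i,w_i)$ tend to $(1,0)$ or $(0,1)$ shows that all nonzero $c_I(x)$ have this sign. Moreover, $\sum_I|c_I(x)|>0$. Since the iterates are bounded, they satisfy

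$$|\det JH|\ge c\prod_i\min\{\lambda_i,w_i\}\ge c\prod_iv_i.$$

From $\psi(z^k)\le\psi(z^0)$ we get $\prod_ih_i\ge c\|H\|^{2\zeta}$. As $h_i\le\|H\|$, this yields

$$\prod_iv_i\ge c\|H\|^{2\zeta-m},\qquad h_{\min}\ge c\|H\|^{2\zeta-2m+1}.$$

Cramer's rule now gives $\|d\|\le C\|H\|^{1+m-2\zeta}$. Lemma 2.3, with $\bar t=\min\{1,1/\|d\|\}$ and $B=C\|d\|^2$, shows that $t_k\ge c\|H(z^k)\|^{6\zeta-4m-1}$.

As long as $\|H\|>\varepsilon$, each iteration thus lowers $\psi$ by at least $c\varepsilon^{6\zeta-4m-1}$, while $\psi\ge2(\zeta-m)\log\varepsilon$. The claim follows from $1+\log(1/\varepsilon)\le1/\varepsilon$. ∎

This proof charges every iteration with the worst possible conditioning, so one might expect the exponent to be far too large. The next section shows that its order is correct when $\zeta=O(m)$.

## 4. The lower bound

**Example 4.1.** Let $q\ge1$ be an integer and $\kappa>0$. There are $q+5$ players, each controlling one of the real variables $\xi_1,\xi_2,u_1,\dots,u_q,y_0,y_1,y_2$. Player $\nu$ solves

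$$\min_{x^\nu}\ \varphi_\nu(x^{-\nu})\,x^\nu\quad\text{s.t.}\quad e_\nu(x)-1\le0,\quad-e_\nu(x)-1\le0.$$

With $u_0:=\xi_1$ and $b:=y_0+y_1^2+y_2^2+u_q^2-1$, the data are as follows.

| variable | $e_\nu$ | $\varphi_\nu$ |
|---|---|---|
| $\xi_1$ | $\xi_1$ | $-\kappa b\,\xi_2$ |
| $\xi_2$ | $\xi_2$ | $\kappa b\,\xi_1$ |
| $u_j$, $1\le j\le q$ | $u_j$ | $-u_{j-1}$ |
| $y_i$, $i=1,2$ | $y_i-\xi_i$ | $-1$ |
| $y_0$ | $b+1$ | $-1$ |

There are $m=2q+10$ constraints, all of the form (1.2). One of them is $b\le0$.

We mark the two constraints of a player by $\pm$ and give the owner of $y_0$ the index $0$. Thus

$$F_\nu=\varphi_\nu+\lambda_\nu^+-\lambda_\nu^-,\qquad r_\nu^\pm=\pm e_\nu-1+w_\nu^\pm.$$

The symbol $\Delta$ denotes the directional derivative along $d$. Put $\tau:=\sigma\mu$, $D_\nu^\pm:=\lambda_\nu^\pm/w_\nu^\pm$, and $D_\nu:=D_\nu^++D_\nu^-$. Eliminating $\Delta w$ and $\Delta\lambda$ from (S.1) gives

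$$D_\nu\Delta e_\nu=-\varphi_\nu-\Delta\varphi_\nu-\tau\Big(\frac1{w_\nu^+}-\frac1{w_\nu^-}\Big)+D_\nu^+(\tau-r_\nu^+)-D_\nu^-(\tau-r_\nu^-). \tag{4.1}$$

**Proposition 4.2.** *Example 4.1 satisfies (a)–(c).*

*Proof.* If $\max\{0,g\}$ is bounded, then so are all $e_\nu$, and hence so is $x$. This is (b). At most one constraint of a player is active or violated, and its derivative in the player's variable is $\pm1$. This gives (c).

For (a), let $JH\,d=0$. The same elimination gives $D_\nu\Delta e_\nu=-\Delta\varphi_\nu$. So $\Delta e_\nu=0$ for the three $y$-players, and in particular $\Delta b=0$. The equations of the $\xi$-players become $D\Delta\xi+\kappa b\,\Delta\xi^\perp=0$ with a positive diagonal matrix $D$. Multiplication by $\Delta\xi^T$ shows that $\Delta\xi=0$. Then $\Delta u$, $\Delta y$, $\Delta w$, and $\Delta\lambda$ vanish in turn. ∎

We can now state the main result.

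**Theorem 4.3.** *Let $q\ge1$, $\zeta>m=2q+10$, $\beta,\gamma\in(0,1)$, and $0<\underline\sigma\le\bar\sigma<1$. For every sufficiently large $\kappa$ there is a nonempty open set $U\subseteq Z_I$ such that every run of Algorithm 2.1 on Example 4.1 with $z^0\in U$ has the following properties.*

(i) *The stepsizes tend to zero, and every point of $[-1,1]$ is an accumulation point of $\{u_q^k\}$. In particular, $\{x^k\}$ does not converge.*

(ii) *For all sufficiently large $k$,*
$$\|H(z^k)\|\ge\max_ig_i(x^k)\ge k^{-1/q}.$$

The proof follows the feedback loop described in the introduction. Motion of $\xi$ is copied by $y_1,y_2$ and creates a second-order error that keeps $b$ positive. A positive $b$ makes $\xi$ rotate. Each time $\xi_1$ changes sign, $u_q$ has to cross its interval, and it can do so only in very short steps.

### 4.1. Admissible points

For $z\in Z_I$ define

$$\rho:=\frac{r_0^++r_0^-}2,\qquad\pi_*:=\frac{r_0^+-r_0^-}{2\rho},\qquad\Xi:=\psi-2(\zeta-m)\log\rho.$$

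The proof uses a number $\delta\in(0,(1-\bar\sigma)/2]$, which will be fixed after Lemma 4.6. From now on, constants (including those in $O$ and $\asymp$) depend only on $q,\zeta,\beta,\gamma,\underline\sigma,\bar\sigma$. A subscript $\delta$ permits additional dependence on $\delta$. No constant depends on $\kappa$, which is assumed to exceed a threshold determined by these data and $\delta$.

We call $z\in Z_I$ *admissible* if

$$\rho^{1/8}\le\|\xi\|\le\kappa^{-2}, \tag{4.2}$$

$$h_i\le(1+\delta)\rho\ \text{ for all components except }r_0^\pm,\qquad|F_\nu|\le\rho\ \text{ for all but the two }\xi\text{-players}, \tag{4.3}$$

$$\pi_*\ge3\delta, \tag{4.4}$$

$$\Xi\le K. \tag{4.5}$$

To choose $K$, assume only (4.2) and (4.3). Then all $h_i\le2\rho$, and $\rho/m\le\mu\le(1+\delta)\rho$. Since $\lambda_0^+\ge1-\rho$, we have $w_0^+\le4\rho$ and $|b|=|r_0^+-w_0^+|\le4\rho$. The slacks of the $\xi$-players are at least $1/2$, so their multipliers and their components of $F$ are $O(\rho)$. Therefore $\rho\le\|H\|\le C\rho$. As $\Xi=2\zeta\log(\|H\|/\rho)-\sum_i\log(h_i/\rho)$, it follows that

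$$\log(\rho/h_{\min})-C\le\Xi\le2m\log(\rho/h_{\min})+C.$$

By this estimate and the second inequality in (2.1), we can fix $K$, independently of $\delta$ and $\kappa$, such that under (4.2) and (4.3)

$$h_{\min}\ge\rho/2\ \Rightarrow\ \Xi\le K,\qquad\quad\Xi\ge K-2(\zeta-m)\ \Rightarrow\ \gamma\nabla\psi^Td\le-4(\zeta-m). \tag{4.6}$$

At every admissible point we then have

$$h_i\asymp\rho,\qquad\|H\|\asymp\rho,\qquad c\rho\le\tau\le\tfrac12(1+\bar\sigma)\rho,\qquad\rho\le\kappa^{-16}. \tag{4.7}$$

### 4.2. The Newton direction and the stepsize

Throughout this subsection $z$ is admissible. Put $\omega_\nu:=\min\{w_\nu^+,w_\nu^-\}$.

**Lemma 4.4.** *For every player,*

$$\omega_\nu\asymp\frac{\rho}{|\varphi_\nu|+\rho},\qquad D_\nu\asymp\frac\rho{\omega_\nu^2},\qquad e_\nu=-\operatorname{sgn}\varphi_\nu+O(\omega_\nu),\qquad\Delta e_\nu=-\frac{\Delta\varphi_\nu}{D_\nu}+O(\omega_\nu).$$

*Moreover, $\Delta w_\nu^\pm/w_\nu^\pm$ and $\Delta\lambda_\nu^\pm/\lambda_\nu^\pm$ are $O(1+|\Delta e_\nu|/\omega_\nu)$.*

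*Proof.* We omit $\nu$. Since $w^++w^-=2+r^++r^-$, the larger slack lies in $[1,3]$, and its multiplier is $O(\rho)$. The other multiplier is $\asymp\rho/\omega\ge c\rho$. It also equals $|\varphi|+O(\rho)$, because $F=O(\rho)$. This proves the first two relations. All $e_\nu$, and hence all $\varphi_\nu$, are bounded, so $\omega\ge c\rho$.

If $|\varphi|$ exceeds a large multiple of $\rho$, the smaller slack is $w^+$ for $\varphi<0$ and $w^-$ for $\varphi>0$, which gives the third relation. Otherwise $\omega\asymp1$, and that relation is trivial.

In (4.1), the terms $\varphi$ and $\tau/w^\pm$ are $O(\rho/\omega)$, and the last two terms are $O(\rho D)$. Division by $D$ proves the fourth relation. The final assertion follows from $\Delta w^\pm=\tau-r^\pm\mp\Delta e$ and $\Delta\lambda^\pm/\lambda^\pm+\Delta w^\pm/w^\pm=\tau/v^\pm-1$. ∎

For the three $y$-players, the lemma gives $\omega_\nu\asymp\rho$ and $\Delta e_\nu=O(\rho)$. We use this to determine the motion of $\xi$.

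**Lemma 4.5.** *We have $\delta\rho\le b\le4\rho$ and, with $\Omega:=2\tau/(\kappa b)\asymp_\delta1/\kappa$,*

$$\Delta\xi=\Omega\,\xi^\perp+O_\delta(\|\xi\|/\kappa^2),\qquad\xi^T\Delta\xi\le-c\|\Delta\xi\|^2,\qquad\|\xi\|^2\le\|\Delta\xi\|\le\|\xi\|. \tag{4.8}$$

*Proof.* By (4.3), $w_0^+=v_0^+/\lambda_0^+\le(1+\delta)\rho/(1-\rho)\le(1+2\delta)\rho$. By (4.4), $r_0^+\ge(1+3\delta)\rho$. Hence $b\ge\delta\rho$. The upper bound on $b$ was shown above.

Next, $\lambda_0^+=1+O(\rho)$, and Lemma 4.4 gives $\Delta\lambda_0^+=\Delta\lambda_0^--F_0=O(\rho)$. The Newton equation $\lambda_0^+(w_0^++\Delta w_0^+)+w_0^+\Delta\lambda_0^+=\tau$ therefore yields

$$b+\Delta b=\tau-(w_0^++\Delta w_0^+)=O(\rho^2).$$

For the pair of $\xi$-players we have $\varphi+\Delta\varphi=\kappa(b+\Delta b)\xi^\perp+\kappa b\,\Delta\xi^\perp$, and their slacks are $1\mp\xi_i+O(\rho)$. In view of (4.2), equation (4.1) becomes

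$$D\Delta\xi+\kappa b\,\Delta\xi^\perp=-2\tau\xi+O(\rho\|\xi\|^2), \tag{4.9}$$

where $D$ is diagonal with entries $\asymp\rho$. Rotating (4.9) by a right angle and dividing by $-\kappa b$ gives

$$\Delta\xi=\Omega\xi^\perp+O_\delta\big((\|\Delta\xi\|+\|\xi\|^2)/\kappa\big).$$

For large $\kappa$ this implies $\|\Delta\xi\|\asymp_\delta\|\xi\|/\kappa$, and hence the first and third assertions in (4.8). For the second, multiply (4.9) by $\Delta\xi^T$ and use $\|\xi\|^2=O_\delta(\|\Delta\xi\|/\kappa)$. ∎

Now put

$$S:=(\Delta y_1)^2+(\Delta y_2)^2+(\Delta u_q)^2.$$

Since $\Delta y_i=\Delta\xi_i+O(\rho)$ for $i=1,2$, we have

$$S\ge\|\xi\|^4/4\ge\rho. \tag{4.10}$$

Along the search direction, $b$ takes the values $b+t\Delta b+t^2S$. Consequently, for $0\le t\le1$, the only components of $\Gamma(t)$ that can be nonzero are

$$\begin{cases}\pm t^2S&\text{in the positions of }r_0^\pm,\\ t^2\Delta\lambda_i\Delta w_i&\text{in the position of }v_i,\\ \kappa t^2\big(\Delta b\,\Delta\xi+S(\xi+t\Delta\xi)\big)^\perp=O(t^2S/\kappa)&\text{in the }F\text{-positions of the }\xi\text{-players.}\end{cases} \tag{4.11}$$

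The accepted stepsize $t$ keeps $r_0^-$ positive, that is, $(1-t)r_0^-+t\tau>t^2S$. As $r_0^-\le\rho$ and $\tau\le\rho$, we conclude from (4.10) and (4.2) that

$$t^2S\le\rho\qquad\text{and}\qquad t\le2\rho^{1/4}\le2\kappa^{-4}. \tag{4.12}$$

Call $z$ *ordinary* if $|\xi_1|\ge\kappa^{-2}\|\xi\|$. At such points the line search always accepts a step with a substantial second-order error.

**Lemma 4.6.** *There is a constant $c_1\in(0,1/4]$, independent of $\delta$ and $\kappa$, such that at every ordinary admissible point the accepted stepsize satisfies $tS\ge c_1\rho$. Moreover, $u_q=\operatorname{sgn}\xi_1+O(\rho^{3/4})$ at these points.*

*Proof.* By (4.2), $|\xi_1|\ge\|\xi\|^2\ge\rho^{1/4}$. For the owner of $u_1$, Lemma 4.4 and $\|\Delta\xi\|\le\|\xi\|$ give

$$\omega\asymp\frac\rho{|\xi_1|}=O(\rho^{3/4}),\qquad u_1=\operatorname{sgn}\xi_1+O(\rho^{3/4}),\qquad\frac{|\Delta u_1|}\omega=O\Big(1+\frac{|\Delta\xi_1|}{|\xi_1|}\Big)=O\Big(\frac1{\|\xi\|}\Big).$$

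In particular, $\Delta u_1=O(1)$. For $j=2,\dots,q$, the same lemma gives successively $\omega\asymp\rho$, $u_j=\operatorname{sgn}\xi_1+O(\rho)$, and $\Delta u_j=O(\rho)$. For the $\xi$- and $y$-players, $|\Delta e_\nu|/\omega_\nu=O(1)$.

Hence $\Delta\lambda_i\Delta w_i=O(\rho/\|\xi\|^2)=O(S)$ for every $i$, and (4.11) shows that $\|\Gamma(t)\|\le CSt^2$ on $[0,1]$. Lemma 2.3, (4.7), and (4.10) now give $t\ge c\rho/S$ for the accepted step. None of these constants depends on $\delta$. ∎

We now fix $\delta:=\min\{c_1/12,(1-\bar\sigma)/2\}$.

### 4.3. Invariance

Let $U$ consist of all $z\in Z_I$ that satisfy (4.2) and (4.3) strictly and have $h_{\min}>\rho/2$ and $\pi_*>1/4$. This set is open, and its points are admissible by (4.6).

To see that $U\ne\emptyset$, choose $\xi$ and $\rho>0$ satisfying (4.2) strictly. Prescribe $r_0^\pm=(1\pm\frac13)\rho$, and give all other components of $h$ the value $\rho$. For $u_1,\dots,u_q$, in this order, and then for the $y$-players, solve

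$$\varphi_\nu+\frac\rho{1-e_\nu+r_\nu^+}-\frac\rho{1+e_\nu+r_\nu^-}=0$$

for $e_\nu\in(-1-r_\nu^-,1+r_\nu^+)$. This is possible because the left-hand side runs from $-\infty$ to $+\infty$. The values $e_\nu$ determine $x$. Setting $w_\nu^\pm=1\mp e_\nu+r_\nu^\pm$ and $\lambda_\nu^\pm=\rho/w_\nu^\pm$ for all players gives a point of $U$.

**Proposition 4.7.** *If $z^0\in U$, then all iterates are admissible. Furthermore,*

$$(1-t_k)\rho_k\le\rho_{k+1}\le(1-ct_k)\rho_k, \tag{4.13}$$

*and the polar angles $\vartheta_k$ of $\xi^k$ can be chosen so that*

$$\vartheta_{k+1}-\vartheta_k\asymp_\delta t_k/\kappa. \tag{4.14}$$

*Proof.* Suppose that $z^0,\dots,z^k$ are admissible, and mark quantities at the next iterate by a prime. By (4.11),

$$\rho'=(1-t)\rho+t\tau,\qquad\pi_*'\rho'=(1-t)\pi_*\rho+t^2S. \tag{4.15}$$

Thus (4.13) follows from (4.7), and (4.14) follows from (4.8), for all steps up to the current one. We check the four conditions at $z^{k+1}$.

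*Condition (4.2).* By (4.8) and (4.12),

$$(1-C_\delta t/\kappa^2)\|\xi\|\le\|\xi'\|\le\|\xi\|.$$

For large $\kappa$, (4.13) gives $\|\xi'\|^8\ge(1-8C_\delta t/\kappa^2)\rho\ge\rho'$.

*Condition (4.3).* The relevant components of $F$ are multiplied by $1-t$, and $\rho'\ge(1-t)\rho$. Next,

$$4v_i\,\Delta\lambda_i\Delta w_i\le(w_i\Delta\lambda_i+\lambda_i\Delta w_i)^2=(\tau-v_i)^2,$$

so $\Delta\lambda_i\Delta w_i\le C\rho$. Every component of $h$ other than $r_0^\pm$ therefore satisfies

$$h_i'\le(1-t)(1+\delta)\rho+t\tau+Ct^2\rho\le(1+\delta)\rho',$$

because $Ct\rho\le\delta\tau$ by (4.7) and (4.12).

*Condition (4.5).* We have $t\le1/2$, and hence $\log(\rho/\rho')\le2t$. The Armijo test gives

$$\Xi'\le\Xi+\gamma t\nabla\psi^Td+4(\zeta-m)t.$$

If $\Xi\le K-2(\zeta-m)$, then $\Xi'\le K$. Otherwise $\Xi'\le\Xi$ by (4.6).

*Condition (4.4).* By (4.15) and Lemma 4.6, every step so far satisfies $\pi_*'\ge(1-t)\pi_*$, and every step from an ordinary point satisfies

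$$\pi_*'\ge(1-t)\pi_*+c_1t. \tag{4.16}$$

A point is not ordinary exactly when its angle lies in one of the intervals on which $|\cos\vartheta|<\kappa^{-2}$. Group the nonordinary iterates by these intervals. By (4.14) and (4.12), each group consists of consecutive iterates whose stepsizes sum to at most $C_\delta/\kappa\le1/2$. The stepsizes of the ordinary iterates between two groups sum to at least $c_\delta\kappa\ge1$.

Initially $\pi_*\ge c_1$, and (4.16) preserves this until the first group. During a group, $\pi_*$ loses at most a factor $2$. In each step between groups, (4.16) multiplies $\max\{0,c_1-\pi_*\}$ by at most $1-t$. This deficit therefore never grows between groups, and it is at most $c_1/2$ when the next group begins. So each group begins with $\pi_*\ge c_1/2$, and $\pi_*\ge c_1/4\ge3\delta$ holds throughout, including at $z^{k+1}$. ∎

### 4.4. The cost of a sign change

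It remains to bound the progress of $u_q$ in the middle of its interval.

**Lemma 4.8.** *If $z^0\in U$ and $|u_q^k|\le1/2$, then $|u_q^{k+1}-u_q^k|\le C_\delta\,\rho_k^{\,q+3/4}$.*

*Proof.* Both slacks of the owner of $u_q$ are at least $1/2$, so Lemma 4.4 gives $u_{q-1}=O(\rho)$. Repeating the argument shows that $\xi_1=O(\rho)$ and that $\omega_\nu\ge1/2$ and $D_\nu\asymp\rho$ for all $u$-players. Hence $|\xi_2|\ge\|\xi\|/2$, and (4.8) gives

$$|\Delta\xi_1|\ge c_\delta\|\xi\|/\kappa\ge\|\xi\|^2\ge\rho^{1/4}.$$

The recursion $\Delta u_j=\Delta u_{j-1}/D_\nu+O(1)$ from Lemma 4.4 now implies

$$1\le|\Delta u_1|\le\dots\le|\Delta u_q|\le\sqrt S,\qquad|\Delta u_q|\ge c\rho^{1/4-q}. \tag{4.17}$$

In particular, $\Delta\lambda_i\Delta w_i=O(\rho S)$ for all $i$.

Put $\alpha:=t^2S\le\rho$, and let $\hat H$ be obtained from $H=H(z^k)$ by replacing $r_0^\pm$ with $r_0^\pm\pm\alpha$. By (4.11),

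$$\|H(z^{k+1})-\hat H\|\le C(t\rho+\alpha/\kappa)=O(\rho/\kappa).$$

Since $z^{k+1}$ is admissible, the last $2m$ components are at least $c\rho$ on the whole segment from $H(z^{k+1})$ to $\hat H$. There $\|\nabla p\|\le C/\rho$, so

$$\psi(z^{k+1})\ge p(\hat H)-Ct-\frac{C\alpha}{\kappa\rho}.$$

From $r_0^+>r_0^-$ we get $\|\hat H\|\ge\|H\|$. Using $r_0^+r_0^-\le\rho^2$, we find

$$p(\hat H)-p(H)\ge-\log\frac{(r_0^++\alpha)(r_0^--\alpha)}{r_0^+r_0^-}\ge\frac{2\pi_*\alpha}\rho\ge\frac{6\delta\alpha}\rho.$$

The potential decreases, so $(6\delta-C/\kappa)\alpha\le Ct\rho$. For large $\kappa$ this gives $tS\le C_\delta\rho$. Hence $t|\Delta u_q|\le C_\delta\rho/|\Delta u_q|$, and (4.17) completes the proof. ∎

*Proof of Theorem 4.3.* Theorem 2.2 and Proposition 4.2 give $\rho_k\to0$. Thus $t_k\to0$ by (4.12), $\sum_kt_k=\infty$ by (4.13), and $\vartheta_k\to\infty$ by (4.14).

The angular increments are small, so every full turn of $\xi^k$ contains ordinary iterates with either sign of $\xi_1$. At these iterates $u_q=\pm1+O(\rho^{3/4})$ by Lemma 4.6. Moreover, (4.12) gives

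$$|u_q^{k+1}-u_q^k|\le\sqrt{\rho_k}\le1/4\qquad\text{for all }k.$$

Since $\rho_k\to0$, this proves (i).

For large $k$, let $j<k$ be the last index with $\vartheta_k-\vartheta_j\ge2\pi$. By (4.14), $\sum_{i=j}^{k-1}t_i\le C_\delta\kappa$, and so $\rho_j\le e^{C_\delta\kappa}\rho_k$ by (4.13).

Between iterations $j$ and $k$, the variable $u_q$ crosses $[-1/4,1/4]$. Every step that meets this interval starts in $[-1/2,1/2]$. By Lemma 4.8 and the monotonicity of $\rho$, such a step has length at most $C_\delta\rho_j^{\,q+3/4}$. Consequently $k\ge c_\delta\rho_j^{-(q+3/4)}$, and Lemma 4.5 yields

$$b(x^k)\ge\delta\rho_k\ge c_\delta\,e^{-C_\delta\kappa}\,k^{-1/(q+3/4)}.$$

The right-hand side exceeds $k^{-1/q}$ for large $k$. Since $b$ is one of the constraint functions and $g_i<r_i\le\|H\|$ for every $i$, this proves (ii). ∎

Combining Theorems 3.1 and 4.3 gives the order of the worst-case exponent for the weight used in the experiments of [6].

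**Corollary 4.9.** *Let $m\ge12$ be even, $\zeta=2m$, $\beta,\gamma\in(0,1)$, and $0<\underline\sigma\le\bar\sigma<1$. Consider the $C^3$ games with $m$ constraints of the form (1.2) that satisfy (a)–(c). Let $\chi(m)$ be the infimum of all $\chi$ such that every run of Algorithm 2.1 on every such game reaches $\|H\|\le\varepsilon$ in $O(\varepsilon^{-\chi})$ iterations, with a constant that may depend on the run. Then*

$$m/2-5\le\chi(m)\le8m.$$

## 5. Final remarks

**Remark 5.1.** The slow rate is not an artifact of the residual $\|H\|$. Theorem 4.3(ii) bounds the constraint violation from below, so it also applies to the stopping test in [6, section 5.1]. Nor does it come from a loss of centrality, since by (4.7) the ratios $h_i/\mu$ stay in a compact subset of $(0,\infty)$.

The central path $H(z)=\mu a$ does not oscillate at all. On this path, multiplying the equations of the $\xi$-players by $\xi^T$ gives $\sum_i\xi_i^2/(w_i^+w_i^-)=0$. Hence $\xi=0$ and $u=0$, and the remaining variables converge as $\mu\downarrow0$.

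**Remark 5.2.** Theorem 4.3 concerns an open set of starting points and makes no claim about the default initialization in [6]. It allows adaptive centering parameters, but its proof needs $\underline\sigma>0$.

Example 4.1 satisfies hypothesis (a) directly. Its matrix $J_xF$ is singular, so it does not fall under the sufficient condition for (a) in [6, Theorem 4.6]. We do not know whether the same lower bound holds under that stronger condition, for a fixed linear-quadratic game, or for rules with $\sigma_k\to0$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

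[3] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[4] A. Dreves, *Linear and superlinear convergence of a potential reduction algorithm for generalized Nash equilibrium problems*, Minimax Theory Appl., 9 (2024), pp. 55–84.

[5] A. Dreves, F. Facchinei, A. Fischer, and M. Herrich, *A new error bound result for generalized Nash equilibrium problems and its algorithmic application*, Comput. Optim. Appl., 59 (2014), pp. 63–84.

[6] A. Dreves, F. Facchinei, C. Kanzow, and S. Sagratella, *On the solution of the KKT conditions of generalized Nash equilibrium problems*, SIAM J. Optim., 21 (2011), pp. 1082–1108.

[7] F. Facchinei, C. Kanzow, and S. Sagratella, *Solving quasi-variational inequalities via their KKT conditions*, Math. Program., 144 (2014), pp. 369–412.

[8] J. C. Gilbert, C. C. Gonzaga, and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Program., 103 (2005), pp. 63–94.

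[9] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, Imperial College, London, 1978.

[10] R. D. C. Monteiro and J.-S. Pang, *A potential reduction Newton method for constrained equations*, SIAM J. Optim., 9 (1999), pp. 729–754.

[11] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.
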